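# A Long Final Epoch Can Force Linear Regret in Every Markov Equilibrium of Primal-Dual Resource Allocation

Claude

*Autonomous unpublished manuscript*

## Abstract

Motivated by platforms that repeatedly assign a scarce resource to strategic users, we study whether lazy dual updates protect primal-dual allocation from manipulation. Dai, Golrezaei, and Jaillet (2025) combine such updates with second-price payments, random exploration, and a hard budget check. They state that some equilibrium has $\widetilde{\mathcal O}(\sqrt T)$ welfare regret. We show that this guarantee cannot be extended to Markov equilibria.

For every fixed discount factor sufficiently close to one, we construct an instance with two constraints and smooth costs whose agents and distributions do not depend on $T$. If the last epoch covers at least half of the horizon, every equilibrium that is Markov in that epoch has regret $\Omega(T)$, whatever the dual update rule. This holds even with the optimal dual variable, when with high probability a constant fraction of each budget is never spent. Markov equilibria exist when reports lie in a finite set. Our lower bound does not cover equilibria that use the full history within the last epoch.

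## 1 Introduction

A platform that assigns GPUs or mobile health units must elicit private values while keeping its cumulative costs within budget. Primal-dual methods enforce the budgets through shadow prices (Balseiro et al., 2023). Because these prices respond to reports, an agent may lie today to obtain a better price tomorrow.

Dai et al. (2025, 2026) address this problem by freezing the prices within epochs. Their mechanism runs dual-adjusted second-price auctions, occasionally explores with a random price, and rejects allocations that would exceed a budget. With doubling epochs and a dual subroutine called O-FTRL-FP, they state an equilibrium regret bound of $\widetilde{\mathcal O}(\sqrt T)$ for every fixed discount factor $\gamma<1$. The intuition is that impatient agents care little about distant price changes or distant rejections.

In the last epoch, the past affects future payoffs only through the frozen price, the round number, and the remaining budgets. Strategies that use no other information from within the epoch are called Markov. It is natural to ask:

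*Can a lazy primal-dual mechanism guarantee low regret in some Markov equilibrium?*

This paper shows that it cannot when the last epoch has linear length and $\gamma$ is a constant sufficiently close to one (Theorem 3.1). On our instance, *every* such equilibrium has regret $\Omega(T)$, for *every* dual update rule. Both constraints are slack, and truthful reporting at the optimal dual variable has regret $\mathcal O(1)$.

The intuition fails because discounting bounds only the direct effect of a distant event. Opponents also react to that event, and their reports set tomorrow's payments. In our instance these reactions grow faster than discounting shrinks them. A distortion created near budget exhaustion therefore persists at full strength $\Omega(T)$ rounds earlier. Some patience is necessary: for $\gamma<1/3$, misreports in Markov perfect play decay geometrically with the distance from exhaustion (Proposition 3.3).

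The argument of Dai et al. (2025, Lemma C.3 and Theorem C.5) constructs strategies that ignore the history within each epoch. It treats the budget check as irrelevant until it can bind. Our result shows that strategies with sublinear regret cannot in general be completed to a Markov equilibrium. It does not disprove their existence statement over all strategies, but a proof of that statement must use history dependence beyond the remaining budgets. Appendix A discusses related work.

## 2 Preliminaries

**Notations.** We write $[n]=\{1,\dots,n\}$ and $H=1/(1-\gamma)$. Vectors are bold, $\mathbf 1$ is the all-ones vector, and vector inequalities are coordinatewise.

**Setup.** There are $T$ rounds, $K$ agents, and a budget vector $T\boldsymbol\rho\in\mathbb R^d_{>0}$. In round $t$, agent $i$ draws a private value $v_{t,i}\in[0,1]$ and a public cost $\boldsymbol c_{t,i}\in[0,1]^d$ from fixed distributions. All draws are independent. Agents then submit reports $u_{t,i}$ from a Borel set $\mathcal U\subseteq[0,1]$; Dai et al. take $\mathcal U=[0,1]$. Reports, allocations, and payments become public.

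Let $\boldsymbol b_t$ be the budget remaining before round $t$. Agent $i$ is *affordable* if $\boldsymbol c_{t,i}\le\boldsymbol b_t$.

### 2.1 Planner's Mechanism

A *lazy primal-dual mechanism* partitions $[T]$ into consecutive epochs. At the start of an epoch $\mathcal E$, it selects $\boldsymbol\lambda\ge\mathbf 0$ as an arbitrary Borel function of the public history. Each round of the epoch proceeds as follows.

1. With probability $\xi=1/|\mathcal E|$, the planner *explores*. It draws a uniform agent and a uniform price in $[0,1]$. That agent wins at that price if their report is at least the price.
2. Otherwise, agent $i$ receives the *score* $u_{t,i}-\boldsymbol\lambda^\top\boldsymbol c_{t,i}$, and forfeiting receives score zero. The highest score wins, with ties broken by a fixed priority. A winning agent pays their *critical price*: $\boldsymbol\lambda^\top\boldsymbol c_{t,i}$ plus the best competing score.
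3. If the winner is unaffordable, the allocation and payment are cancelled.

Payments lie between zero and the winner's report. This is Algorithm 2 of Dai et al. (2025), with their forfeit action included in the maximization. Their conference pseudocode lists only the agents there. The two versions agree, up to ties, when $\boldsymbol\lambda=\mathbf 0$. All our statements concern the version above.

### 2.2 Agents' Behavior and Planner's Regret

Each agent maximizes their expected $\gamma$-discounted value minus payment. As in Dai et al. (2025, Definition 2), an *equilibrium* is a strategy profile with no profitable unilateral deviation ex ante. This includes all perfect Bayesian equilibria.

**Definition 1** (Markov Strategies)**.** *A profile is Markov in the last epoch if, during that epoch, the law of $u_{t,i}$ depends only on $(t,\boldsymbol b_t,\boldsymbol c_t,v_{t,i})$ and on the public history preceding the epoch.*

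The regret $\mathfrak R_T$ is the expected welfare of the best feasible allocation in hindsight, minus the expected welfare of the mechanism. Welfare is the undiscounted sum of the winners' values.

**Definition 2** (Smooth Costs)**.** *Costs are smooth if, for some constant $\epsilon_c$ and every nonzero $\boldsymbol\lambda\ge\mathbf 0$, each $\boldsymbol\lambda^\top\boldsymbol c_{t,i}$ has density at most $\epsilon_c/\|\boldsymbol\lambda\|_1$.*

This is Assumption 3 of Dai et al. (2025), with the normalization needed for it to be satisfiable as $\boldsymbol\lambda\to\mathbf 0$.

## 3 A Hard Instance for Lazy Dual Updates

We describe costs in $[0,2]^2$. Halving all costs and budgets gives the normalization of Section 2.

**Constants.** Set $A=400$ and $B=100A$. Let $G\ge40A$ be a multiple of four, large enough for Lemma D.1. Define
$$g_1=Ga,\qquad g_2=40Aa,\qquad v_1=g_1,\qquad v_2=v_1+g_2,\qquad \bar v=v_2+g_1,$$
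where $1/a$ is an integer large enough that $\bar v\le1/(32A)$. These are absolute constants, and we do not optimize them.

Put $p=2A(1-\gamma)$ and $w=p^2$. We take $\gamma$ close to one, so $p$ is small. Choose $\theta\in[p^3/2,p^3]$ such that $1/\theta$ is a multiple of $8/a$. All values lie on the grid $\mathcal G=\theta\mathbb Z\cap[0,1]$.

**Agents.** An agent is either *active*, with the value shown below, or *idle*, with value zero. Each agent draws their own $\omega\sim\mathrm{Unif}[0,w]$ or $\kappa\sim\mathrm{Unif}[Bp,2Bp]$.

| Agent | Probability active | Active value, uniform on | Cost |
|---|---|---|---|
| Major 1 | $1$ | $\{v_1,\bar v\}$ | $(1+\omega)\mathbf 1$ |
| Major 2 | $1-p$ | $\{v_2\}$ | $(1+\omega)\mathbf 1$ |
| Saver | $p^5$ | $\{v_1\pm a,\ v_2\pm a\}$ | $(1+\omega,\ \omega)$ |
| Guard | $p^6$ | $\mathcal G$ | $(1+\omega)\mathbf 1$ |
| Each of $N$ crowd members | $1-p^{1/N}$ | $\mathcal G\cap[1/2,1]$ | $\kappa\mathbf 1$ |

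Choose $N$ so that $1-p^{1/N}\le p^5$. The whole crowd is idle with probability exactly $p$. The saver, guard, and crowd members are called *minors*.

The costs are smooth, because every nonnegative projection contains uniform noise of width at least $w\|\boldsymbol\lambda\|_1$. The difference between the two cost coordinates, however, is always an integer.

**Budgets.** Let $Z$ be uniform on $[1,1+w]$ with probability $p$, and uniform on $[Bp,2Bp]$ otherwise. Given $\alpha\in(0,1]$, define
$$\mu=\mathbb E[Z],\qquad \nu=\mu+\frac1{2H},\qquad \beta=\frac{\alpha}{8H}.$$
For small $p$ we have $\nu\le2Bp$. The second budget is $(\mu+\beta)T$, and the first exceeds it by $\lceil4p^2T\rceil$.

**Main Results.** The proofs appear in Appendix B.

**Theorem 3.1** (Linear Regret in Every Markov Equilibrium)**.** *For every $\alpha\in(0,1]$ there is $\gamma_0<1$ such that, for each fixed $\gamma\in[\gamma_0,1)$, the instance above has the following property for some $c>0$ and all sufficiently large $T$. Take any report set $\mathcal U\supseteq\mathcal G$ and any lazy primal-dual mechanism whose last epoch has at least $\alpha T$ rounds. Then every equilibrium that is Markov in the last epoch has $\mathfrak R_T\ge cT$.*

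**Corollary 3.2.** *Take $\alpha=1/2$, with $\gamma$, $T$, and $\mathcal U$ as in Theorem 3.1.*

*(i) The lower bound applies to O-FTRL-FP with doubling epochs whenever $T+1$ is a power of two.*

*(ii) It also applies to the mechanism with one epoch and $\boldsymbol\lambda=\mathbf 0$. Under this mechanism, truthful reporting has regret $\mathcal O(1)$. Moreover, every Markov equilibrium leaves $\Omega(T)$ of each budget unspent with probability $1-e^{-\Omega(T)}$.*

**Proposition 3.3** (Very Impatient Agents)**.** *Consider any instance with costs in $[0,1]^d$, reports in $[0,1]$, and $\gamma<1/3$. Suppose play in the last epoch is Markov and optimal at every state. If every remaining budget is at least $m+1$ in a round of that epoch, for an integer $m\ge0$, then each report is within $(3\gamma)^m$ of the agent's value.*

**Proposition 3.4** (Existence)**.** *If $\mathcal U$ and the value supports are finite, an equilibrium that is Markov in the last epoch exists.*

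For $\mathcal U=[0,1]$ we do not prove existence. Theorem 3.1 excludes a low-regret Markov equilibrium in that case as well.

## 4 Analysis Sketch of Theorem 3.1

Condition on the public history before the last epoch. A *state* is $s=(t,k,y)$, where $k=b_1-b_2\in\mathbb Z$ is its *column* and $y=\min\{b_1,b_2\}$. We write $n=T-t+1$ for the number of rounds left. The state is *open* if $t\le T$ and $y\ge1+w$, and *closed* otherwise. In an open state everyone is affordable. Only a win by the saver changes the column, lowering it by one.

### 4.1 Reports Respond to Continuation Values

Minors are active so rarely that they report almost truthfully. A dual variable that is not tiny then causes misallocation between the guard and the crowd. We may therefore assume $\boldsymbol\lambda\approx\mathbf 0$.

When the crowd is idle, the majors set each other's payments. Let $\delta_i(s)$ be major $i$'s expected report minus $v_i$, given value $v_i$. The guard keeps this shading near zero unless the major cares substantially about the saver winning. A major who wants to stay in the current column overbids by $a$ to block the saver. A major who wants to leave underbids by $a$ to let the saver win.

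### 4.2 A Distortion That Sustains Itself

In columns $k\le0$, the first budget runs out first, so the saver saves nothing useful. Reports there are almost truthful.

In column 1 near exhaustion, major 1 wants the saver to win and underbids. This lowers major 2's payments, so major 2 wants to stay in column 1 and overbids. That raises major 1's payments, so major 1 still wants to leave. The loop no longer needs the budget to sustain it, and it spreads backward in time.

### 4.3 Propagation to the Equilibrium Path

In column 2, major 1 wants to avoid column 1 and major 2 wants to reach it. Their shadings therefore have the opposite signs, and the pattern alternates through all later columns. For a constant $C$ fixed in Lemma D.1, define
$$R_j=\{(t,k,y):\ jC\le y\le\nu n-jC\}.$$
We show that column $k\ge1$ is distorted throughout $R_{2k-1}$. Any nearly efficient trajectory spends $\Omega(T)$ rounds in these regions, and each such round is misallocated with constant probability.

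## 5 Conclusion and Future Directions

A slack budget can change behavior long before it could bind, even though agents discount the future. When the last epoch is long, no choice of dual subroutine prevents this in Markov equilibrium. Open questions include the critical discount factor, the case of short epochs, and the case of cost vectors with a joint density. It also remains to determine whether history-dependent equilibria always recover $\widetilde{\mathcal O}(\sqrt T)$ regret under the mechanism of Dai et al.

# Appendices

## A More Discussions on Related Work

**Learning against Discounting Agents.** Delayed updates are a standard defense against manipulation (Amin et al., 2013; Golrezaei et al., 2021). Haghtalab et al. (2022, Proposition 2.1) show that a delay of $\lceil H\log(H/\epsilon)\rceil$ makes a single agent best respond within $\epsilon$. Our example shows that distance in time does not give the same protection when several agents react to a shared state. Huh and Kandasamy (2024) obtain exact truthfulness for discrete types by adding a mechanism that penalizes lies, in a model without long-term budgets.

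The revenue lower bound of Amin et al. scales with $H$, so it is linear only when patience grows with the horizon. Ours concerns a specific mechanism class and equilibrium notion, but it is linear at a fixed discount factor.

**Amplification by Backward Induction.** The idea that small terminal incentives can support large earlier ones appears in Chou and Geanakoplos (1988) and Bernheim and Dasgupta (1995). Weinstein and Yildiz (2013) select outcomes by perturbing beliefs. Jehiel and Moldovanu (1995) obtain cyclical behavior in bargaining with externalities. Paes Leme et al. (2012) treat continuation values in sequential auctions as externalities, as we do. Here the terminal incentive is the mechanism's own budget check, and the loss is forced in every Markov equilibrium despite continuous noise in the state.

## B Proof of Main Theorems

**Conventions.** In the analysis of our instance, constants in $\mathcal O(\cdot)$ and $\Omega(\cdot)$ involving $p$ depend only on $A,B,G,a,\alpha$. We first take $p$ sufficiently small. We then take $T$ large enough that the last epoch has $\xi\le p^{11}$.

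A round is *misallocated* if no agent with the highest value receives the item. It is *plain* if the saver and guard are idle and no two active crowd values are within $14\theta$ of each other. The expected number of active crowd members is at most $\ln(1/p)$. Hence a round fails to be plain with probability at most
$$p^5+p^6+\mathcal O(\theta\ln^2(1/p))\le p^2.$$

The *designated agent* is the active crowd member with the highest value, with ties broken by priority. If the crowd is idle, it is the major with the higher value. This agent's cost is $Z_t\mathbf 1$, where the $Z_t$ are independent copies of $Z$. In a plain round, the designated agent is the unique agent with the highest value.

*Proof of Theorem 3.1.* Let $M$ count the misallocated rounds. Always allocating to a highest-value agent costs at most $\mu+2p^2<\mu+\beta$ per round in expectation, in each coordinate. By Hoeffding's inequality, this allocation is feasible except with probability $e^{-\Omega(T)}$. Since values lie on $\mathcal G$,
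$$\mathfrak R_T\ge\theta\,\mathbb E[M]-Te^{-\Omega(T)}.$$
If $\Pr\{M>p^2T\}\ge1/2$, we are done. Otherwise, Hoeffding's inequality shows that the following hold together with probability at least $1/3$:

- $M\le p^2T$;
- at most $2p^2T$ rounds are not plain;
- $|\sum_{\tau\le t}Z_\tau-\mu t|\le p^2T$ for all $t$.

In a plain round that is not misallocated, the designated agent wins. Thus, on this event, every round satisfies
$$p^2T\le k\le4p^2T+1,\qquad |y-\mu n-\beta T|\le7p^2T.$$
Consider rounds with $\alpha T/2\le n\le\alpha T$. They belong to the last epoch, and $(\nu-\mu)n\ge2\beta T$. Therefore both $y$ and $\nu n-y$ are at least $(\beta-7p^2)T$. Since $\beta=\alpha p/(16A)$, this exceeds $2kC$ for small $p$. The state thus lies in $R_{2k-1}$.

By Lemma C.2, the state is almost surely *sound*, in the sense defined there. Conditional on such a state, the round is misallocated with probability bounded below independently of $T$. This follows from Lemma C.3 if $\|\boldsymbol\lambda\|_1>6\theta$, and from Lemmas D.3 and C.5(iii) otherwise. Summing over these rounds gives $\mathbb E[M]=\Omega(T)$. □

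*Proof of Corollary 3.2.* The last doubling epoch has $(T+1)/2$ rounds, which gives (i).

For (ii), the designated agent wins every plain non-exploration round that starts in an open state. This is immediate under truthful reporting. In a Markov equilibrium it holds almost surely, by Lemma C.2 and Step 1 of Lemma C.5. The conditional expected cost in such a state is therefore at most $\mu+\mathcal O(p^2)\le\mu+\beta/2$.

Apply Azuma's inequality, stopping at the first closed state. With probability $1-e^{-\Omega(T)}$, both budgets remain above $\beta T/4$ throughout. On this event, truthful play loses welfare only in exploration rounds, whose expected number is one. □

*Proof of Proposition 3.3.* Let $D_m$ be the supremum of the difference between one agent's continuation values at two states in the same round, over states whose budgets are all at least $m$. Reporting zero guarantees nonnegative utility, so $D_0\le H\le3/2$.

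At a state with all budgets at least $m+1$, Lemma C.1 places every report within $\gamma D_m$ of its value. Each critical price is then within $\gamma D_m$ of its truthful counterpart. So an agent's best expected current payoff is within $\gamma D_m$ of a number that does not depend on the state. The discounted continuation lies in a common interval of length $\gamma D_m$.

Hence $D_{m+1}\le3\gamma D_m$, and reports are within $\gamma D_m\le(3\gamma)^m$ of values. □

*Proof of Proposition 3.4.* Use backward induction. Given later play, each public history and cost vector defines a finite Bayesian game whose payoffs are Borel in these data. The equilibrium correspondence of finite games has nonempty compact values and a closed graph. It therefore has a Borel selection, by the Kuratowski–Ryll-Nardzewski theorem.

In the last epoch, the game depends only on $(\boldsymbol\lambda,t,\boldsymbol b_t,\boldsymbol c_t)$, and so does the selected equilibrium. Past private values affect neither future values nor opponents' strategies. Since the horizon is finite, the absence of profitable one-round deviations gives an equilibrium. □

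## C One-Round Behavior

**Lemma C.1** (Dominance)**.** *Consider an affordable agent with value $v$ whose continuation payoff depends only on the next state. Suppose their discounted continuation after winning, minus that after any other outcome, lies in $[-D^-,D^+]$, where $D^\pm\ge0$. Then any report above $v+D^+$ is strictly worse than $v+D^+$. Any report below $v-D^-$ is strictly worse than $v-D^-$.*

*Proof.* Lowering the report to $v+D^+$ changes the agent's payoff only when it turns a win into a loss. The price is then at least $v+D^+$, so the change is nonnegative. Exploration makes it strictly positive with positive probability. The other direction is symmetric. □

Fix an equilibrium as in Theorem 3.1. Let $V_i(s)$ be agent $i$'s continuation value at $s$, before values and costs are drawn, with the current round undiscounted.

Call a state and cost profile *optimal* if the following holds for every agent and every value in their support. Almost every report they use is at least as good as each report in $\mathcal G$, when next states are valued by $V_i^+=\max\{V_i,0\}$.

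For a minor, $0\le V_i^+\le p^5H\le\theta$ at every state. Thus, at an optimal state and cost profile, Lemma C.1 gives
$$|u_{t,i}-v_{t,i}|\le\theta\quad\text{for every affordable minor.}\tag{1}$$

Define *sound* states backward in time. All states in round $T+1$ are sound. An earlier state is sound if all its continuation values are nonnegative and, for almost every cost profile:

- the state and cost profile are optimal;
- the successors after forfeiting, or after allocating to any affordable agent, are sound.

**Lemma C.2** (Soundness)**.** *Almost surely, every state visited in the last epoch is sound.*

*Proof.* Continuation values are almost surely nonnegative on the path, since an agent can switch to reporting zero forever. Optimality also holds almost surely. Otherwise, an agent could switch to a better grid report in one round. They could then resume their strategy if $V_i\ge0$ at the next state, and report zero forever if not. This would be a profitable deviation.

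Now suppose the state in round $t+1$ is almost surely sound. By Eq. (1), exploration gives positive probability to forfeiting and to allocating to each affordable minor. All these successors are therefore almost surely sound. The majors have the same cost distribution as the guard, so their successors are almost surely sound too. Backward induction completes the proof. □

From now on, all states are sound, and statements about costs and reports hold almost surely.

**Lemma C.3** (Large Dual Variables)**.** *If $\|\boldsymbol\lambda\|_1>6\theta$, then at every state with $t\le T$, the probability of misallocation is at least a positive constant independent of $T$.*

*Proof.* With such a probability, there is no exploration, the guard has value $1/2+\theta$, and exactly one crowd member is active, with value $1/2$. The guard then has the unique highest value.

An unaffordable guard cannot receive the item. If the guard is affordable, so is the crowd member. By Eq. (1), the guard's score minus the crowd member's score is then at most $3\theta-(1-2Bp)\|\boldsymbol\lambda\|_1<0$. □

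For the rest of the appendices, assume $\|\boldsymbol\lambda\|_1\le6\theta$. Then every dual-weighted cost lies in $[0,12\theta]$. The index $i$ now denotes a major.

**Lemma C.4** (Coarse Bounds)**.** *We have $V_i\le1/8$ at all states and $V_i\le4p$ at closed states. If two states have the same round and column, and their $y$-coordinates differ by at most $w$, then their values of $V_i$ differ by $\mathcal O(p)$.*

*Proof.* We prove by backward induction that $V_i\le4A\bar v\le1/8$, together with the bound at closed states. By Lemma C.1 and the induction hypothesis, affordable majors report at most $1/4$. By Eq. (1), active affordable crowd members score above $1/3$.

At an open state, a major therefore wins with probability at most $p+\xi\le2p$. Hence
$$V_i\le2p\bar v+4\gamma A\bar v=4A\bar v.$$

If $y<1$ or $t=T+1$, then $V_i=0$. In the remaining case, $1\le y<1+w$. Let $q$ be the probability that all agents outside the crowd score below $1/3$. This event is independent of the crowd's values. A major receives the item with probability at most $qp+\xi$. With probability at least $q/2$, a crowd member wins and $y$ falls below one. Thus
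$$V_i\le qp+\xi+4p\gamma(1-q/2)\le4p.$$

For the last claim, consider an open state. With probability $1-\mathcal O(p)$, the round is plain, the crowd is not idle, and there is no exploration. This event is independent of costs, and the designated crowd member wins on it. Therefore
$$V_i(t,k,y)=\gamma\,\mathbb E[V_i(t+1,k,y-\kappa)]+\mathcal O(p).$$
Shifting $y$ by at most $w$ changes the law of $y-\kappa$ by at most $w/(Bp)\le p$ in total variation. This handles two open states. If only one is open, it has $y<1+2w$, and the display makes its value $\mathcal O(p)$. Closed states also have value $\mathcal O(p)$. □

The *reference walk* from $s=(t,k,y)$ is $s_m=(t+m,k,y-S_m)$, where $S_m$ is a sum of $m$ independent copies of $Z$. Let $\tau$ be its first closed step. It is almost surely sound up to $\tau$. Define
$$\langle f\rangle_s=(1-\gamma)\,\mathbb E\sum_{0\le m<\tau}\gamma^mf(s_m),\qquad h(s)=\langle1\rangle_s.$$
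The function $h\in[0,1]$ does not depend on $k$. Every step consumes at least $Bp$, so coupling two walks gives, for $x\ge0$,
$$0\le A\big(h(t,y)-h(t,y-x)\big)\le\frac{x}{2B}+p.\tag{2}$$

For an open state $s$, choose $\omega\in[0,w]$ such that the following two successors are sound. The state $s^\circ$ follows the cost $(1+\omega)\mathbf 1$, and $s^\downarrow$ follows the cost $(1+\omega,\omega)$. Put
$$\Delta_i(s)=V_i(s^\circ)-V_i(s^\downarrow).$$

**Lemma C.5** (Values and Reports)**.** *Let $\{i,j\}=\{1,2\}$.*

*(i) At every state, $V_i=Ag_ih+X_i$, where $X_i(s)=-A\langle\delta_j\rangle_s+\mathcal O(p)$.*

*(ii) At every open state, $|\delta_i|\le a+\mathcal O(p)$. Moreover, for either sign $\varsigma\in\{-1,1\}$,*
$$\varsigma\Delta_i\le a/2\ \Longrightarrow\ \varsigma\delta_i\le\mathcal O(p),\qquad\quad \varsigma\Delta_i\ge2a\ \Longrightarrow\ \varsigma\delta_i\ge a-\mathcal O(p).$$

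*(iii) If $\Delta_i\ge2a$ at an open state, the round is misallocated with probability at least $p^7/20$.*

*Proof.* At closed states, (i) follows from Lemma C.4. For open states we use backward induction. Steps 1 and 2 use the induction hypothesis only through $|X_i|\le2Aa$ in the next round, so the implicit constants do not accumulate.

**Step 1: The majors' reports remain ordered.** A major's own win reduces $y$ by an amount in $[1,1+w]$. Any other outcome reduces it by an amount in $[0,1+w]$. By Eq. (2), the continuation advantage of winning lies between $-g_i/B-4Aa-\mathcal O(p)$ and $4Aa+\mathcal O(p)$. Lemma C.1 thus confines the report of major $i$ with value $v$ to
$$I_i(v)=[v-g_i/4,\ v+g_2/4].$$
The intervals $I_2(0)$, $I_1(v_1)$, $I_2(v_2)$, and $I_1(\bar v)$ occur in this order, with constant gaps between them. Together with Eq. (1), this shows that the designated agent wins every plain non-exploration round.

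**Step 2: The saver and guard determine the shading.** Give major $i$ the value $v_i$. Let $E$ be the event that the crowd is idle and the other major has a lower value. Then $\Pr(E)\ge p^2$.

Outside exploration, moving the report within $I_i(v_i)$ matters only on $E$, and only when an active guard or saver sets the critical price $x$. This price is within $13\theta$ of that agent's value. The only relevant saver values are $v_i\pm a$. By Lemma C.4, winning rather than losing changes major $i$'s payoff by
$$v_i-x+\mathcal O(p)\ \text{ against the guard},\qquad v_i-x+\Delta_i+\mathcal O(p)\ \text{ against the saver}.$$
Let $C_1p$ exceed these errors plus $13\theta$. Exploration affects any payoff comparison by at most $2\xi$. We treat $\varsigma=1$; reversing the inequalities gives $\varsigma=-1$.

Let $u'$ be the first grid point above $v_i+a+C_1p$. If $\Delta_i\le a/2$, instead let it be the first grid point above $v_i+C_1p$. Suppose a report $u>u'+p$ is used, and lower it to $u'$. Every win given up has nonpositive net value. With probability $\Omega(p^2\cdot p^6\cdot p)$, the guard sets a price in $[u'+p/2,u'+p]$, and the gain is at least $p/2$. The expected gain is $\Omega(p^{10})>2\xi$, a contradiction. This proves both upper bounds in (ii).

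Now let $\Delta_i\ge2a$. We claim that each report used beats a saver of value $v_i+a$ with probability at least $1/2$ over the saver's randomization. Otherwise, raise it to the first grid point above $v_i+a+C_1p$. The gain against the saver is $\Omega(p^5)\Pr(E)$. The loss against the guard is at most $p^6\Pr(E)$. The net gain exceeds $2\xi$, which proves the claim.

The claim implies $\delta_i\ge a-13\theta$, completing (ii). It also gives (iii). Indeed, major $i$ has value $v_i$ with probability at least $1/2$. So, with probability at least
$$\tfrac12\cdot p^2\cdot\tfrac{p^5}{4}\cdot\tfrac12\,(1-p^6)(1-\xi)\ge p^7/20,$$
the saver has the unique highest value and loses.

**Step 3: The value recursion.** Suppose the crowd is idle, major 2 is active, and the round is plain without exploration. If major 1 has value $\bar v$, they win and pay major 2's report, up to $12\theta$. Otherwise, major 2 wins and pays major 1's report, up to $12\theta$. Hence
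$$V_i(s)=\frac p2\big(g_i-\delta_j(s)\big)+\gamma\,\mathbb E[V_i(s_1)]+\mathcal O(p^2).$$
Iterate until $\tau$. The errors sum to $\mathcal O(p^2H)=\mathcal O(p)$, and $0\le V_i(s_\tau)\le4p$. Since $p/2=A(1-\gamma)$, this proves (i). □

## D Propagation across States

Lemma C.5 gives the decomposition
$$\Delta_i(s)=X_i(s^\circ)-X_i(s^\downarrow)-\sigma_i(s),\qquad \sigma_i(s)=Ag_i\big(h(s^\downarrow)-h(s^\circ)\big).\tag{3}$$
If $k\le0$, both successors have $y$-coordinate $y-1-\omega$, so $\sigma_i=0$. If $k\ge1$, the state $s^\downarrow$ instead has coordinate $y-\omega$. Eq. (2) then gives $\sigma_1\ge0$ and $0\le\sigma_2\le a/4$.

Put $C_0=40AB+2$ and $Y=3+2C_0$. Define $Q_z=\{(t,k,y):z\le y\le\nu n-Y\}$.

**Lemma D.1** (Walk Estimates)**.** *There are absolute constants $G$ and $C\ge Y$ such that the following hold for small $p$.*

*(i) If $z\ge3$ and $s\in Q_{z+C_0}$, then $\langle\mathbb 1_{Q_z}\rangle_{s^\circ}\ge1/20$.*

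*(ii) If $s\in Q_3$ has $k=1$ and $y\le Y$, then $\sigma_1(s)\ge3a$.*

*(iii) Let $\eta=1/(10AG)$. If $j\ge1$ and $s\in R_{j+1}$, then $\langle\mathbb 1_{R_j}\rangle\ge1-\eta$ at both $s^\circ$ and $s^\downarrow$.*

*Proof.* **(i)** Let $H/2\le m\le H$. The Berry–Esseen theorem gives
$$\Big|\Pr\{S_m\ge\mu m\}-\tfrac12\Big|\le\frac{\mathbb E|Z-\mu|^3}{\sqrt m\,\mathrm{Var}(Z)^{3/2}}\le\frac2{\sqrt{A/2}}<0.15.$$
Here we used $|Z-\mu|\le2$, $\mathrm{Var}(Z)\ge p/2$, and $pH=2A$. Also, $\mathbb E[S_m]\le4AB$, so Markov's inequality gives $\Pr\{S_m>C_0-2\}\le0.1$.

Thus $\mu m\le S_m\le C_0-2$ with probability at least $1/4$. On this event, the walk from $s^\circ$ has $y$-coordinate at least $z$ and at most
$$\nu n-Y-1-\mu m\le\nu(n-1-m)-Y.$$
The inequality uses $\nu+(\nu-\mu)m\le1$. The walk is therefore in $Q_z$, and in particular is still open. The weights $(1-\gamma)\gamma^m$ over this range sum to at least $1/5$ for small $p$, because $e^{-1/2}-e^{-1}>1/5$.

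**(ii)** We have $\nu n\ge y+Y\ge2y$, so $n\ge y/(Bp)$. The walks from $s^\circ$ and $s^\downarrow$ therefore both fall below $1+w$ before the horizon ends, within $Y/(Bp)$ steps.

Couple them with the same increments. Suppose their first $\lceil Y/(Bp)\rceil$ increments are all at most $2Bp$. Then the walk from $s^\downarrow$ stays open for at least $1/(3Bp)$ additional steps. Consequently,
$$h(s^\downarrow)-h(s^\circ)\ge\big((1-p)\gamma\big)^{\lceil Y/(Bp)\rceil}\,\frac{1-\gamma}{3Bp}\ge c_1$$
for small $p$, where $c_1>0$ depends only on $A$, $B$, and $Y$. Choose $G$ with $AGc_1\ge3$.

**(iii)** Let $m_0=\lceil H\ln(2/\eta)\rceil$. Steps from $m_0$ onward have total weight at most $\eta/2$. Since $\nu H\le4AB$, we can choose an absolute constant $C\ge Y$ with
$$\nu(m_0+1)\le C,\qquad \mu m_0\le\eta(C-2)/2.$$
The first inequality preserves the upper constraint of $R_j$ for $m_0$ steps. The second, with Markov's inequality, preserves the lower constraint with probability at least $1-\eta/2$. □

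Let $\varsigma_{k,i}=(-1)^{k+i-1}$. Say that column $k$ is *locked* on a region if $\varsigma_{k,i}\Delta_i\ge2a$ for both majors at all its states in that region.

**Lemma D.2** (The First Column)**.** *Column 1 is locked on $R_1$.*

*Proof.* **Step 1: Columns $k\le0$ are undistorted.** We show by backward induction that $|\Delta_i|\le a/2$ at their open states. The hypothesis and Lemma C.5 give $|\delta_i|=\mathcal O(p)$ in later rounds, and hence $|X_i|=\mathcal O(p)$ in the next round. Since $\sigma_i=0$, Eq. (3) gives $|\Delta_i|=\mathcal O(p)\le a/2$. Thus $X_i=\mathcal O(p)$ throughout these columns.

**Step 2: Column 1 never shades in the wrong direction.** We claim that $\Delta_1\le a/2$ and $\Delta_2\ge-a/2$ at its open states. If this holds in later rounds, Lemma C.5 gives, in those rounds,
$$\delta_1\le\mathcal O(p),\qquad\delta_2\ge-\mathcal O(p),\qquad X_1\le\mathcal O(p),\qquad X_2\ge-\mathcal O(p).\tag{4}$$
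By Eq. (3) and Step 1, $\Delta_1\le\mathcal O(p)$ and $\Delta_2\ge-a/4-\mathcal O(p)$. This closes the induction, so Eq. (4) holds throughout the column.

**Step 3: The distortion sustains itself.** We prove jointly, by backward induction, that in column 1
$$\Delta_1\le-2a\ \text{ on }Q_3,\qquad\Delta_2\ge2a\ \text{ on }Q_{3+C_0}.$$

Let $s\in Q_{3+C_0}$. In later rounds, $\delta_1\le-a+\mathcal O(p)$ on $Q_3$. Lemma D.1(i) and Eq. (4) give
$$X_2(s^\circ)\ge Aa/20-\mathcal O(p)=20a-\mathcal O(p).$$
Eq. (3) then gives $\Delta_2(s)\ge2a$.

Let $s\in Q_3$. If $y\le Y$, Lemma D.1(ii) and Eq. (4) give $\Delta_1(s)\le-3a+\mathcal O(p)\le-2a$. Otherwise, $s\in Q_{3+2C_0}$. In later rounds, $\delta_2\ge a-\mathcal O(p)$ on $Q_{3+C_0}$. Hence $X_1(s^\circ)\le-20a+\mathcal O(p)$, and again $\Delta_1(s)\le-2a$.

Finally, $R_1\subseteq Q_{3+C_0}$ because $C\ge Y$. □

**Lemma D.3** (All Later Columns)**.** *Every column $k\ge1$ is locked on $R_{2k-1}$.*

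*Proof.* Lemma D.2 is the base case. Suppose column $k-1\ge1$ is locked on $R_j$. We show that column $k$ is locked on $R_{j+2}$. The two majors have opposite signs, so Lemma C.5(i) reads, in any column $k'$,
$$\varsigma_{k',i}X_i=A\,\langle\varsigma_{k',3-i}\,\delta_{3-i}\rangle+\mathcal O(p).\tag{5}$$

Let $s\in R_{j+1}$ lie in column $k$, and write $\varsigma=\varsigma_{k,i}=-\varsigma_{k-1,i}$. Eq. (5), Lemma C.5(ii), and Lemma D.1(iii) give
$$-\varsigma X_i(s^\downarrow)\ge Aa(1-2\eta)-\mathcal O(p).$$
Lemma D.1(iii) also gives $h(s^\circ)\ge1-\eta$, so $\sigma_i\le Ag_i\eta\le a/10$. Substituting into Eq. (3),
$$\varsigma\Delta_i(s)\ge\varsigma X_i(s^\circ)+Aa-0.3a-\mathcal O(p).\tag{6}$$

We always have $|X_i|\le Aa+\mathcal O(p)$. Thus Eq. (6) gives $\varsigma\Delta_i\ge-a/2$ on $R_{j+1}$. By Lemma C.5(ii), both majors satisfy $\varsigma_{k,i}\delta_i\ge-\mathcal O(p)$ there.

Now let $s\in R_{j+2}$. Eq. (5) and Lemma D.1(iii) improve the bound on the first term of Eq. (6) to
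$$\varsigma X_i(s^\circ)\ge-Aa\eta-\mathcal O(p).$$
Therefore $\varsigma\Delta_i(s)\ge(A-1)a\ge2a$, as required. □
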